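# The Information Cost of Risk Control Without a Probability Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-informed predictor assigns very small probabilities to some errors, and strict risk limits make the differences between those probabilities matter. We determine what this costs a representation that is fixed before its risk budgets are known. The setting is classification with a fixed number of labels, zero–one loss, a known posterior distribution, and one action whose errors are limited by $m$ budgets. A recent theorem gives $M$-message frontier error $\Theta(M^{-2/m})$ for each regular source, whose posteriors stay away from zero. We prove that the worst-case rate is $\Theta(M^{-1/m})$, even among regular sources. If error group $g$ has conditional probability at least $b_g$, for small or zero $b_g$, then the worst-case number of messages needed for error $\varepsilon$ has order

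$$\prod_{g=1}^m\min\left\{\sqrt{\frac{\ln(1/b_g)}{\varepsilon}},\ \frac1\varepsilon\right\}.$$

The upper bound needs no density, and the lower bound holds for mutual information. For $m\ge2$, a finite first logarithmic moment can replace the floor in the $O(M^{-2/m})$ guarantee, and no weaker moment can. For $m=1$, that moment leaves an extra factor $\ln M$ in the worst case. Every exponent strictly between $1/m$ and $2/m$ is attained by a fixed source.

## 1 Introduction

A verifier with ample evidence may put the probability of a false certification at $10^{-4}$ for one claim and at $10^{-9}$ for another. For accuracy, the two claims are almost interchangeable. Under a strict limit on false certification, only the second may be safe to certify. A compressed output that must serve limits chosen later therefore has to distinguish probabilities across orders of magnitude.

Anonymous (2027) measure the quality of such an output by its *frontier error*, the largest loss of accuracy that compression causes at any risk budget. With $m$ budgets and $M$ messages, they prove the rate $\Theta(M^{-2/m})$. Their source has a density bounded above and below on a convex body inside the simplex. In particular, every label probability has a positive floor, and their constants depend on the floor and the density. Even Gaussian classes violate this assumption. We ask how far it can be weakened.

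We find that the upper bound needs nothing from this assumption except control of small probabilities, and that it does need such control. Without it, the worst-case exponent is halved, so the number of messages is squared. A floor $b$ enters only through $\ln(1/b)$, and we determine this dependence up to constants, separately for every group.

The same analysis locates the boundary between the two rates. With at least two budgets, the faster rate survives whenever the logarithms of the group probabilities are integrable. Heavier tails produce all intermediate exponents. For Gaussian classes with large separation $\sigma$ and separate budgets, the slower rate holds until $M$ reaches order $\sigma^m$.

## 2 Related Work

Quantization for decisions evaluates a code by the Bayes risk it loses (Varshney & Varshney, 2008). For the single criterion of mutual information, channel degrading has source-independent guarantees with the classical exponent (Kartowsky & Tal, 2019). Bhatt et al. (2021) study the retained fraction of information. The only earlier rate we know for frontier error under several budgets is that of Anonymous (2027). We take from them the model, the decision state, the passage from budgets to penalty weights, and the idea of averaging regret over weights.

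Approximation of zonoids concerns the convex set of attainable risk vectors. In $\mathbb R^{m+1}$, the optimal Hausdorff error with $M$ segments has order $M^{-1/2-3/(2m)}$ (Matoušek, 1996; Siegel, 2023). Those approximations need not come from an encoder. Hausdorff distance also allows the budget to move, which frontier error does not. We borrow from this work the idea of controlling diameter and hyperplane crossings together, and we use the partition theorem of Matoušek (1992).

Sparsification by merging does produce encoders. Feng et al. (2024) merge likelihood ratios on a nonuniform grid, and Fu (2026) merges zonotope generators with nearby directions. Both aim at total variation distance. Our criterion requires additive accuracy under arbitrarily large penalties, which is the cause of the slower rate.

## 3 Problem Setup

### 3.1 Prediction and Risk Grouping

Labels and actions lie in $\{1,\dots,k,S\}$. The posterior $W$ has coordinates $W_i=\Pr(Y=i\mid W)$ for $i\le k$, and $W_S=1-\sum_iW_i$. Its law $P$, the *source*, is known. Fix a partition $G_1,\dots,G_m$ of $\{1,\dots,k\}$ into nonempty groups, and put $q_g(w)=\sum_{i\in G_g}w_i$. A randomized policy with action $A$ has risks

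$$R_0=\Pr(A\ne Y),\qquad R_g=\Pr(Y\in G_g,\ A=S),\qquad R=(R_1,\dots,R_m).$$

### 3.2 Representations and Frontier Error

A *representation* $Z$ is generated from $W$ by a Markov kernel, so that $Y-W-Z$. The kernel may depend on the source and the groups, but not on the budget. An *$M$-message encoder* is such a kernel with at most $M$ outputs.

For $I\in\{W,Z\}$ and $\alpha\in[0,1]^m$, let $F_I(\alpha)$ be the infimum of $R_0$ over policies based on $I$ with $R\le\alpha$. Define

$$D(Z)=\sup_\alpha\,\bigl(F_Z(\alpha)-F_W(\alpha)\bigr),\qquad \mathcal E_M(P)=\inf_{M\text{-message encoders}}D(Z).$$

### 3.3 Source Classes

Let $\mathcal O_k=\{w:\ w_i>0\text{ for all }i,\ w_S>w_1>w_i\text{ for }i>1\}$. A source is *regular* if, after renaming the labels $1,\dots,k$ if necessary, it is supported on a compact convex body in $\mathcal O_k$, on which it has a density with positive upper and lower bounds. This is Assumption 3.3 of Anonymous (2027).

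A source has *floors* $b=(b_1,\dots,b_m)$ if $q_g(W)\ge b_g$ almost surely for every $g$. A zero floor imposes no condition. To describe tails, we use

$$U=\max_g\ \ln\frac1{q_g(W)}.$$

Write $\kappa=\ln(6m+6)$. Constants $c,C$, and those implicit in $\asymp$, depend only on $k$ unless a subscript says otherwise.

## 4 Theory: The Cost of Small Error Probabilities

We begin with two errors, then state the general law, the moment conditions, and a version for restricted budgets. Appendices A–C contain the proofs.

### 4.1 Merged versus Separate Control in the Worst Case

**Corollary 4.1 (Two events).** *Let $k=2$. Then $\sup_P\mathcal E_M(P)\asymp M^{-1}$ under one shared budget, and $\sup_P\mathcal E_M(P)\asymp M^{-1/2}$ under separate budgets. The suprema may range over all sources or over regular sources.*

For a fixed regular source, the corresponding rates are $M^{-2}$ and $M^{-1}$. There is no conflict, because the hardest regular source changes with $M$.

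### 4.2 The General Law

For $0<\varepsilon\le1$ and $0\le b_g\le(6m+6)^{-2}$, put $L_g=\ln(1/b_g)\in[2\kappa,\infty]$ and

$$N_*(\varepsilon,b)=\prod_{g=1}^m\min\left\{\sqrt{L_g/\varepsilon},\ 1/\varepsilon\right\}.$$

**Theorem 4.2 (Information cost with arbitrary floors).** *For all such $\varepsilon$ and $b$:*

1. *Every source with floors $b$ has a deterministic encoder with at most $CN_*(\varepsilon,b)$ messages and $D(Z)\le\varepsilon$.*
2. *There is a regular source with floors $b$ on which every representation with $D(Z)\le\varepsilon$ has mutual information*
$$\mathrm I(W;Z)\ge\ln N_*(\varepsilon,b)-m\ln(16e).$$

An $M$-message encoder has $\mathrm I(W;Z)\le\ln M$, so the bounds match. Part 2 also covers variable-length codes and shared randomness, since an independent seed can be included in $Z$. Part 1 allows atoms, singular sources, and a best non-$S$ action that varies with the input.

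The two terms in $N_*$ have a simple interpretation. Cut a logarithmic range of length $L$ into $n$ equal cells. A decision threshold falls in a cell of probability $1/n$, and a wrong decision there costs about $\min\{L/n,1\}$. The error is therefore about $\min\{L/n^2,1/n\}$. The main work is to match this calculation for arbitrary dependent coordinates, which may concentrate along an oblique decision boundary.

**Corollary 4.3 (A common floor).** *For $0\le b\le(6m+6)^{-2}$ and $M\ge1$, the supremum of $\mathcal E_M$ over sources with all floors equal to $b$ has order*

$$\min\left\{\ln(1/b)\,M^{-2/m},\ M^{-1/m}\right\}.$$

*The same holds for the supremum over regular sources with these floors.*

If $s$ floors vanish and the others are fixed and positive, Theorem 4.2 gives a worst-case message count of order $\varepsilon^{-(m+s)/2}$ as $\varepsilon\downarrow0$. A group without a floor thus costs as much as two groups with floors.

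### 4.3 When the Faster Rate Survives

**Theorem 4.4 (Logarithmic moments).**

1. *Let $m\ge2$ and $H\ge2\kappa$. For all $M\ge1$,*
$$\sup_{P:\ \mathbb EU\le H}\mathcal E_M(P)\asymp\min\{HM^{-2/m},\ M^{-1/m}\}.$$
2. *Let $m=1$ and $H\ge2\kappa$. For $M\ge2$, the same supremum is $\asymp_H M^{-2}\ln M$.*
3. *Let $\Phi\ge0$ be nondecreasing with $\liminf_{t\to\infty}\Phi(t)/t=0$. For every grouping, some source has $\mathbb E\Phi(U)<\infty$ and $M^{2/m}\mathcal E_M\to\infty$.*
4. *Let $0<\beta<1$. If $\Pr(U>t)\le Ht^{-\beta}$ for all $t>0$, then $\mathcal E_M\le C_{\beta,H}M^{-(1+\beta)/m}$. One fixed source with a density on $\mathcal O_k$ satisfies such a tail bound and has $\mathcal E_M\asymp_\beta M^{-(1+\beta)/m}$.*

When every group has positive probability,

$$\mathrm{KL}\bigl(P_W\,\|\,P_{W\mid Y\in G_g}\bigr)=\mathbb E\ln\frac{\Pr(Y\in G_g)}{q_g(W)}.$$

The condition $\mathbb EU<\infty$ says exactly that these $m$ divergences are finite. For $m\ge2$, this replaces the whole regularity assumption in the $O(M^{-2/m})$ guarantee.

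### 4.4 Restricting the Budgets

A deployment may know nothing about floors and still know the smallest budget it will request. The same law applies.

**Proposition 4.5 (Floors on budgets).** *Let $\varepsilon,b$ be as in Theorem 4.2, and measure frontier error only at budgets $\alpha\ge b$. The least number of messages that achieves error at most $\varepsilon$, maximized over all sources, is $\asymp N_*(\varepsilon,b)$.*

## 5 An Example: Gaussian Evidence

The slower rate occurs in a standard model. Let $k=m$, with separate budgets and a uniform label. Observe $\xi\sim N(0,\mathrm{Id}_m)$ if $Y=S$, and $\xi\sim N(\sigma e_i,\mathrm{Id}_m)$ if $Y=i$.

**Proposition 5.1.** *Uniformly over $\sigma\ge\sqrt{2\ln(m+1)}$ and $M\ge1$,*

$$\mathcal E_M\asymp\min\{\sigma M^{-2/m},\ M^{-1/m}\}.$$

With $n$ independent observations at unit separation, $\sigma=\sqrt n$. The faster decay then begins only at $M\asymp n^{m/2}$. As evidence accumulates, this model reaches the worst-case order over all sources.

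## 6 Discussion and Conclusion

The cost of preserving a risk frontier depends on the number of budgets and on the logarithmic range that each budget must resolve. Bounded ranges give the guarantee $M^{-2/m}$, while unrestricted ranges allow only $M^{-1/m}$. By Proposition 4.5, reaching the latter rate requires exponentially small budgets. At moderate budgets, the dependence on the smallest budget is logarithmic.

Our results assume a known source and one risk-incurring action. We have not optimized the dependence of the constants on $k$, and we do not determine the corresponding law for several such actions.

## References

Anonymous. The information cost of asymmetric risk control. Submitted to ICLR, 2027.

A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021. arXiv:1812.03031.

W. Feng, L. Liu, and T. Liu. On deterministically approximating total variation distance. *SODA*, 2024. arXiv:2309.14696.

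Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. *IEEE Trans. Inf. Theory*, 65(2), 2019.

J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Programming*, 46:259–271, 1990.

J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8:315–334, 1992.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 177:55–73, 1996.

J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

K. R. Varshney and L. R. Varshney. Quantization of prior probabilities for hypothesis testing. *IEEE Trans. Signal Process.*, 56(10):4553–4562, 2008.

## A Lower Bounds from the Logarithmic State

### A.1 Weighted gaps without a bound on the weights

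For $\lambda\in[0,\infty)^m$, let $V_I(\lambda)$ be the minimum of $R_0+\lambda^\top R$ over policies based on $I$. Put $\delta_Z(\lambda)=V_Z(\lambda)-V_W(\lambda)$.

**Lemma A.1.**

(a) *Every representation has $\delta_Z(\lambda)\le D(Z)$.*

(b) *If $Z$ takes finitely many values, then for every $\alpha$ there is $\lambda\ge0$ with $\lambda^\top\alpha\le1$ and $F_Z(\alpha)-F_W(\alpha)\le\delta_Z(\lambda)$.*

(c) *If $P\ge\pi P'$ as measures, then each encoder's gap under $P$ is at least $\pi$ times its gap under $P'$. Hence $\mathcal E_M(P)\ge\pi\mathcal E_M(P')$.*

*Proof.* (a) Let $\alpha$ be the risk vector of a policy attaining $V_W(\lambda)$. Then

$$V_Z(\lambda)\le F_Z(\alpha)+\lambda^\top\alpha\le F_W(\alpha)+D(Z)+\lambda^\top\alpha\le V_W(\lambda)+D(Z).\tag{1}$$

Coordinates of $\alpha$ with $\lambda_g=0$ may be raised to $1$ in this argument.

(b) The value $F_Z(\alpha)$ is that of a finite linear program, which is feasible because action $1$ has $R=0$. Duality gives $\lambda\ge0$ with $F_Z(\alpha)=V_Z(\lambda)-\lambda^\top\alpha$. Since $F_Z\ge0$ and $V_Z\le1$, we have $\lambda^\top\alpha\le1$. Weak duality gives $F_W(\alpha)\ge V_W(\lambda)-\lambda^\top\alpha$.

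(c) The gap is the infimum, over decoders, of the expectation of a nonnegative pointwise regret. This proves the first claim, and (a) and (b) give the second. ∎

### A.2 Regret integrated over logarithmic weights

Let $i(w)$ be the smallest index maximizing $w_1,\dots,w_k$, and put $\Delta(w)=w_S-w_{i(w)}$. Where $\Delta>0$, the *decision state* is $a(w)=q(w)/\Delta(w)$. At weights $\lambda$, action $S$ improves on $i(w)$ by $\Delta(1-\lambda^\top a)$.

For a source on $\mathcal O_k$, the conditional mean $\widehat W=\mathbb E[W\mid Z]$ lies in $\mathcal O_k$ by convexity. Define

$$X_g=-\ln a_g(W),\qquad \widehat X_g=-\ln a_g(\widehat W),\qquad \psi(s)=\frac{s^2}{2+s}.$$

The function $\psi$ is increasing and convex on $[0,\infty)$.

**Lemma A.2.** *Suppose $W\in\mathcal O_k$ and $\Delta(W)\ge1/2$ almost surely. Let $T$ be a compact interval, and let $\widetilde X_g$ be the point of $T$ nearest to $\widehat X_g$. Then*

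$$\int_T\delta_Z(e^te_g)\,dt\ge\tfrac12\,\mathbb E\bigl[\mathbf 1\{X_g\in T\}\,\psi(|\widetilde X_g-X_g|)\bigr].$$

*Proof.* At weights $e^te_g$, the full-information rule selects $S$ when $t<X_g$, and the optimal decoder selects $S$ when $t<\widehat X_g$. Otherwise each selects $1$. When they disagree, the regret is $\Delta|1-e^{t-X_g}|$.

If $X_g\in T$, this regret integrates over $T$ to $\Delta(e^d-1-d)$, where $d=\widetilde X_g-X_g$. For $d\ge0$, we have $e^d-1-d\ge d^2/2\ge\psi(d)$. For $d=-s<0$, the bound $e^d-1-d\ge\psi(s)$ is the inequality $e^{-s}\ge(2-s)/(2+s)$. Tonelli's theorem completes the proof. ∎

### A.3 Box sources

Name the labels so that $1\in G_1$. Choose an offset $t_0\ge\ln(m+1)$ and lengths $\ell_g>0$. Let $X_1,\dots,X_m$ be independent and uniform on

$$T_1=[t_0,\ t_0+\ell_1],\qquad T_g=[t_0+\ell_1+1,\ t_0+\ell_1+1+\ell_g]\quad(g\ge2).$$

Independently for each group, draw $(\theta_i)_{i\in G_g}$ uniformly from the probability vectors with all entries at least $1/(4k)$. For $G_1$, also require $\theta_1\ge2/3$. The *box source* is the law of

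$$W=\frac{x}{1+x_1+\sum_ix_i},\qquad x_i=e^{-X_g}\theta_i\quad(i\in G_g).$$

We have $x_1>x_i$ for $i>1$. Moreover $\Delta=(1+x_1+\sum_ix_i)^{-1}\ge1/2$ and $a_g=e^{-X_g}$.

The vector $x$ has a continuous positive density on a product of truncated convex cones, which is a full-dimensional polytope. The map $x\mapsto W$ is a projective diffeomorphism there, so the source is regular. If $t_0=\ln(m+1)$ and $\ell_1=\min_g\ell_g$, then

$$\ln(1/q_g)\le X_g+\ln2\le2\ell_g+\kappa.\tag{2}$$

**Lemma A.3.** *On a box source, suppose $\delta_Z(e^te_g)\le\varepsilon$ for all $g$ and all $t\in T_g$. Then*

$$\mathrm I(W;Z)\ge\sum_g\ln\frac{\min\{\sqrt{\ell_g/\varepsilon},\,1/\varepsilon\}}{8e}.$$

*In particular, if all lengths equal $\ell$, then*

$$\mathcal E_M\ge(8e)^{-2}\min\{\ell M^{-2/m},\ M^{-1/m}\}.\tag{3}$$

*Proof.* Apply Lemma A.2 with $T=T_g$, and put $s_g=\mathbb E|\widetilde X_g-X_g|$. Jensen's inequality gives $\psi(s_g)\le2\ell_g\varepsilon$. Since $\psi(s)\ge\min\{s^2/4,s/2\}$,

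$$s_g\le4\max\{\sqrt{\ell_g\varepsilon},\ \ell_g\varepsilon\}.$$

A real variable with mean absolute value $s$ has differential entropy at most $\ln(2es)$. As $\widetilde X_g$ is a function of $Z$, this yields Shannon's lower bound $\mathrm I(X_g;Z)\ge\ln\ell_g-\ln(2es_g)$. Independence of the $X_g$ gives $\mathrm I(W;Z)\ge\sum_g\mathrm I(X_g;Z)$.

For (3), combine this with Lemma A.1(a) and $\mathrm I(W;Z)\le\ln M$, and solve for $\varepsilon$. ∎

We write $P_\ell$ for the box source with offset $\ln(m+1)$ and all lengths equal to $\ell$.

## B Deterministic Encoders for Arbitrary Sources

### B.1 Reduction to Jensen gaps

For a finite measure $\mu$ with finite mean and a finite Borel partition $\Pi$, define

$$\mathcal J_\mu(\Pi,f)=\sum_{A\in\Pi}\left(\int_Af\,d\mu-\mu(A)f(\bar a_A)\right),$$

where $\bar a_A$ is the barycenter of $\mu$ on $A$, and null parts are omitted. Put $f_\lambda(a)=(1-\lambda^\top a)_+$, and define measures on $[0,\infty)^m$ by

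$$\mu_i(E)=\mathbb E\bigl[\Delta\,\mathbf 1\{i(W)=i,\ \Delta>0,\ a(W)\in E\}\bigr].$$

Each has mass at most $1$ and satisfies $\int a_g\,d\mu_i\le1$. Also, $a_g\ge q_g$.

Given partitions $\Pi_1,\dots,\Pi_k$, let the encoder send $i(W)$ together with either a flag for $\Delta\le0$ or the part of $\Pi_{i(W)}$ containing $a(W)$. Relative to action $i(W)$, full information gains $\sum_i\int f_\lambda\,d\mu_i$. By choosing the better of $i$ and $S$ on a part $A$, the decoder gains $\mu_i(A)f_\lambda(\bar a_A)$. Thus

$$\delta_Z(\lambda)\le\sum_i\mathcal J_{\mu_i}(\Pi_i,f_\lambda).\tag{4}$$

By Lemma A.1(b), it suffices to bound one Jensen gap uniformly in $\lambda$. Summing over $i$ and rescaling $\varepsilon$ affect only constants.

### B.2 Partitions with a separate resolution in each coordinate

An affine function $h$ *cuts* a set if it takes both strictly positive and strictly negative values there. Write $\operatorname{osc}_Ah=\sup_Ah-\inf_Ah$ and

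$$\Gamma(\Pi,h)=\sum_{A\in\Pi:\ h\text{ cuts }A}\mu(A)\operatorname{osc}_Ah.$$

An uncut part has no Jensen gap for $h_+$, so $\mathcal J_\mu(\Pi,h_+)\le\Gamma(\Pi,h)$.

We use the following consequence of Matoušek (1992, Theorem 3.1). *For integers $2\le s<n$, every $n$-point subset of $\mathbb R^d$ can be partitioned into classes of size in $[s,2s)$ so that every affine function cuts at most $C_d(n/s)^{1-1/d}$ classes.* The cited theorem bounds hyperplane crossings of simplices enclosing the classes, for $d\ge2$. For $d=1$, take consecutive points.

In the next two lemmas, $E\subset\mathbb R^d$ is finite with positive weights $\mu$, and $1\le d\le k$.

**Lemma B.1.** *For each integer $r\ge1$, there is a partition of $E$ into at most $2r^d$ parts such that every affine function cuts parts of total mass at most $C_1\mu(E)/r$.*

*Proof.* Take $C_1\ge1$, so that $r=1$ is trivial. After changing each weight by a factor of at most two and rescaling, we may assume the weights are integer multiples of $2r^d$, with sum $n$.

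Replace each point by as many distinct nearby copies as its weight, and apply the cited result with $s=n/r^d$. Let the perturbations tend to zero along a sequence on which the assignment of copies to classes is constant. Strict signs persist under small perturbations, so each affine function cuts at most $C_dr^{d-1}$ limiting classes. There are at most $r^d$ classes, each of mass less than $2n/r^d$.

A point may now be divided among several classes. We use standard forest rounding (cf. Lenstra et al., 1990). In the bipartite graph of points and classes, shift mass alternately around a cycle until an edge vanishes, and repeat until a forest remains. All totals are preserved, and no class gains a new point.

Counting edges in the forest shows that fewer than $r^d$ points remain divided. Make each of them a singleton part. Singletons are never cut, and the remaining parts lie within the original classes and have no larger mass. ∎

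**Lemma B.2.** *For each power of two $r\ge1$, there is a partition $\Pi$ of $E$ into at most $4r^d$ parts such that every affine $h$ satisfies*

$$\Gamma(\Pi,h)\le C_2r^{-2}\mu(E)\operatorname{osc}_Eh.$$

*Proof.* Take $C_2=32dC_1^2$ and induct on $r$. One part suffices for $r=1$.

Choose a simplex $v_0,\dots,v_{d'}$ of maximal volume within the affine hull of $E$, with vertices in $E$. Write $x=v_0+\sum_jt_j(x)(v_j-v_0)$, and extend each $t_j$ affinely to $\mathbb R^d$. Maximality gives $|t_j|\le1$ on $E$. For $A\subset E$,

$$\operatorname{osc}_Ah\le(\operatorname{osc}_Eh)\sum_j\operatorname{osc}_At_j.$$

Take the partition from Lemma B.1. Integrating the mass cut by $t_j-\tau$ over $\tau\in[-1,1]$ gives

$$\sum_A\mu(A)\operatorname{osc}_At_j\le2C_1\mu(E)/r.$$

Keep the parts with $\sum_j\operatorname{osc}_At_j\le16dC_1/r$. They contribute at most $\frac12C_2r^{-2}\mu(E)\operatorname{osc}_Eh$ to $\Gamma$.

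By Markov's inequality, the other parts have total mass at most $\mu(E)/8$. Apply the induction hypothesis to their union with parameter $r/2$. This contributes at most $\frac12C_2r^{-2}\mu(E)\operatorname{osc}_Eh$ as well. The number of parts is at most $2r^d+4(r/2)^d\le4r^d$. ∎

**Lemma B.3 (Unequal resolutions).** *Let $\mu$ be a finite Borel measure on $[0,1]^d$, where $0\le d\le k$, and let $n_1,\dots,n_d$ be positive integers. There is a Borel partition with at most $C\prod_gn_g$ parts such that every affine $h$ with gradient $u$ satisfies*

$$\mathcal J_\mu(\Pi,h_+)\le C\mu([0,1]^d)\sum_g\frac{|u_g|}{n_g^2}.$$

*Proof.* Round each $n_g$ up to a power of two. First suppose $\mu$ has finite support $E$. We prove the bound for $\Gamma$ by induction on $d$, the case $d=0$ being trivial.

Order the coordinates so that $r=n_d$ is the smallest resolution. Apply the induction hypothesis to the projection onto the first $d-1$ coordinates, with resolutions $n_g/r$. Pull the resulting partition back to a partition $\Pi_0$ of $E$.

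Write $h=h'+u_dx_d$ and $\tau=|u_d|$. If $h$ cuts $A\in\Pi_0$, then $h'$ takes a value above $-\tau$ and a value below $\tau$ on $A$. Hence either $h'-\tau$ cuts $A$, or $h'+\tau$ cuts $A$, or $|h'|\le\tau$ on $A$. Since $\operatorname{osc}_Ah\le\operatorname{osc}_Ah'+\tau$,

$$\Gamma(\Pi_0,h)\le\Gamma(\Pi_0,h'-\tau)+\Gamma(\Pi_0,h'+\tau)+3\tau\mu(E)\le Cr^2\mu(E)\sum_{g\le d}\frac{|u_g|}{n_g^2}.$$

Now refine each part by Lemma B.2 with parameter $r$. An uncut part has no cut subpart, so the new value of $\Gamma$ is at most $C_2r^{-2}\Gamma(\Pi_0,h)$. The number of parts is at most $Cr^d\prod_{g<d}(n_g/r)=C\prod_gn_g$.

For general $\mu$, first divide the cube into cubes of side at most $\min_gn_g^{-2}$, and collapse each to its barycenter. This step has Jensen gap at most $\mu([0,1]^d)\sum_g|u_g|n_g^{-2}$. Partition the barycenters as above and take the corresponding unions of cubes. The two Jensen gaps add. ∎

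### B.3 Allocating messages across scales

For $j\in\mathbb Z$, call $\Lambda_j=[e^{-j},e^{1-j})$ a *band*. Let $\mu$ be a finite measure on $[0,\infty)^m$ with finite mean.

**Lemma B.4 (Allocation).** *Divide each axis into finitely many intervals, with singletons allowed. For each product box $B$, choose positive integers $n_g(B)$, equal to $1$ unless the side $B_g$ is a band. Suppose that every non-singleton interval $I$ of every axis $g$ satisfies*

$$\sum_{B:\ B_g=I}\frac{\mu(B)}{n_g(B)^2}\le\varepsilon.\tag{5}$$

*Then a partition with at most $1+C\sum_{B:\mu(B)>0}\prod_gn_g(B)$ parts has $\sup_\lambda\mathcal J_\mu(\Pi,f_\lambda)\le C\varepsilon$.*

*Proof.* Merge the null boxes into one part. In each other box, let $K$ be the set of coordinates whose sides are bands. Partition the box by applying Lemma B.3 to these coordinates, rescaled to the unit cube.

Fix $\lambda$. For a band $I=[s,es)$ on axis $g$, put $\omega_g(I)=\lambda_gs\,\mathbf 1\{\lambda_gs<1\}$. For any other interval, let $\omega_g(I)$ be the oscillation of $\min\{1,\lambda_gx\}$ on $I$. The first weights form a geometric series and the second telescope, so $\sum_I\omega_g(I)\le3$. Singletons have weight zero.

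On a box $B$, define

$$\widetilde f(a)=\Bigl(1-\sum_{g\notin K}\sup_{x\in B_g}\min\{1,\lambda_gx\}-\sum_{g\in K}\lambda_ga_g\Bigr)_+.$$

Truncating a term $\lambda_ga_g$ at $1$ does not change $f_\lambda$. Therefore, on $B$,

$$\widetilde f\le f_\lambda\le\widetilde f+\sum_{g\notin K}\omega_g(B_g).$$

This also holds at the barycenters of the parts, which lie in $B$.

If some band side $B_g=[s,es)$ has $\lambda_gs\ge1$, then $\widetilde f=0$ on $B$. Otherwise, Lemma B.3 applies to $\widetilde f$ with $|u_g|=(e-1)\omega_g(B_g)$. In both cases, the box contributes at most

$$C\mu(B)\sum_{g=1}^m\frac{\omega_g(B_g)}{n_g(B)^2}$$

to the Jensen gap of $f_\lambda$. Sum over boxes and use (5). ∎

**Lemma B.5 (A bound from the marginals).** *Put $p_{gj}=\mu\{a_g\in\Lambda_j\}$ and*

$$N_g=1+\sum_{j\in\mathbb Z}\min\left\{\sqrt{p_{gj}/\varepsilon},\ p_{gj}/\varepsilon\right\}.$$

*A partition with at most $C\prod_gN_g$ parts has $\sup_\lambda\mathcal J_\mu(\Pi,f_\lambda)\le C\varepsilon$.*

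*Proof.* On axis $g$, keep each band with $p_{gj}>\varepsilon$ and give it resolution $\lceil\sqrt{p_{gj}/\varepsilon}\rceil$. If there are $h$ such bands, their complement in $(0,\infty)$ consists of at most $h+1$ intervals.

An interval of mass $\tau$ can be split at quantiles into at most $1+2\tau/\varepsilon$ pieces, each a singleton or an interval of mass at most $\varepsilon$. Give these pieces, and the singleton $\{0\}$, resolution $1$. Condition (5) holds, and the resolutions on axis $g$ sum to at most $3N_g$. Apply Lemma B.4. ∎

If $\int a_g\,d\mu\le2$, then $p_{gj}\le2e^j$ for $j\le0$. For $\varepsilon\le1$ and every integer $J\ge0$, it follows that

$$N_g\le C\Bigl(\varepsilon^{-1/2}+\sum_{j=1}^J\sqrt{p_{gj}/\varepsilon}+\varepsilon^{-1}\mu\{a_g<e^{-J}\}\Bigr).\tag{6}$$

## C Proofs of the Main Results

In each upper bound, $\mu$ denotes one of the measures $\mu_i$, and (4) turns the partitions into an encoder. When converting a message count into a bound on $\mathcal E_M$, we use $\mathcal E_M\le1$ for small $M$.

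### C.1 Floors on the source

*Proof of Theorem 4.2.* Taking $J=0$ in (6) gives $N_g\le C/\varepsilon$. If $b_g>0$, take $J=\lceil L_g\rceil$. The last term vanishes because $a_g\ge q_g\ge b_g$, and Cauchy–Schwarz gives $N_g\le C\sqrt{L_g/\varepsilon}$. Lemma B.5 proves part 1.

For part 2, order the groups so that $b_1$ is largest. Use the box source with

$$t_0=\ln(m+1),\qquad \ell_g=\tfrac14\min\{L_g,1/\varepsilon\}.$$

By (2), $\ln(1/q_g)\le L_g/2+\kappa\le L_g$, so the floors hold. Since

$$\min\{\sqrt{\ell_g/\varepsilon},1/\varepsilon\}=\tfrac12\min\{\sqrt{L_g/\varepsilon},1/\varepsilon\},$$

Lemmas A.1(a) and A.3 give the claim. ∎

*Proof of Corollaries 4.1 and 4.3.* The upper bound inverts part 1 of Theorem 4.2. For the lower bound, apply (2) and (3) to $P_\ell$ with $\ell=\min\{\frac14\ln(1/b),M^{1/m}\}$. Corollary 4.1 is the case $k=2$, $b=0$. ∎

### C.2 Logarithmic moments

We prove the four parts of Theorem 4.4 in order.

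*Part 1.* For the lower bound, take $P_\ell$ with $\ell=\min\{H/4,M^{1/m}\}$. Then $U\le H$ by (2), and (3) applies.

For the upper bound, Theorem 4.2 already gives $C\varepsilon^{-m}$ messages. It remains to obtain $C(H/\varepsilon)^{m/2}$ messages when $H\le1/\varepsilon$. Put

$$J=\lceil\sqrt{H/\varepsilon}\rceil,\qquad J'=1+\lceil\ln(1/\varepsilon)\rceil.$$

The set $\{\min_ga_g<e^{-J}\}$ has $\mu$-mass at most $H/J\le\sqrt{H\varepsilon}$. Lemma B.5 handles this set separately with $C(H/\varepsilon)^{m/2}$ parts. Restrict $\mu$ to its complement.

Divide each axis into the null interval $[0,e^{-J})$, the bands with $-J'<j\le J$, and the ray $[e^{J'},\infty)$. The ray has mass at most $\varepsilon$. Give it index $-J'$ and resolution $1$.

The *level* of a box with no null side is the least integer $s\ge0$ such that all its indices are at most $2^s$. Let $\pi_s$ be the source probability that $i(W)=i$, $\Delta>0$, and $a(W)$ lies in a box of level $s$. At level $s\ge1$, we have $U>2^{s-1}$. Hence

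$$\sum_s2^s\pi_s\le1+2H\le3H.\tag{7}$$

Let $p_{sgj}$ be the $\mu$-mass at level $s$ with $a_g\in\Lambda_j$. Then $\sum_jp_{sgj}\le\pi_s$. For $j\le0$, we also have $p_{sgj}\le e^j\pi_s$, because $\Delta=q_g/a_g\le e^j$ there.

For a box of level $s$ with $B_g=\Lambda_j$, choose

$$\varepsilon_{sj}=\varepsilon\sqrt{\frac{\max\{j,1\}}{2^s}},\qquad n_g(B)=1+\left\lfloor\sqrt{p_{sgj}/\varepsilon_{sj}}\right\rfloor.$$

Band $j$ occurs only at levels with $2^s\ge\max\{j,1\}$, and the corresponding $\varepsilon_{sj}$ sum to at most $4\varepsilon$. Thus (5) holds with $4\varepsilon$.

Using Cauchy–Schwarz for $1\le j\le2^s$ and a geometric sum for $j\le0$, we get

$$\sum_j\sqrt{p_{sgj}/\varepsilon_{sj}}\le C\sqrt{2^s\pi_s/\varepsilon}.$$

Only levels with $2^s\le2J$ occur, and there are at most $CJ'$ of them. Lemma B.4 therefore uses at most

$$C\sum_s\Bigl(J'+2^s+\sqrt{2^s\pi_s/\varepsilon}\Bigr)^m\le C\Bigl((J')^{m+1}+J^m+\varepsilon^{-m/2}\sum_s(2^s\pi_s)^{m/2}\Bigr)$$

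parts. Because $m\ge2$, (7) bounds the last sum by $(3H)^{m/2}$. The total is at most $C(H/\varepsilon)^{m/2}$. ∎

*Part 2.* If $a\in\Lambda_j$, then $j\le1+U$, so $\sum_{j\ge1}jp_{1j}\le1+H$. Take $J=\lceil1/\varepsilon\rceil$ in (6). The tail term is at most $H$, and Cauchy–Schwarz gives

$$\sum_{j=1}^J\sqrt{p_{1j}}\le\sqrt{(1+H)(1+\ln J)}.$$

Thus $C_H\sqrt{\ln(e/\varepsilon)/\varepsilon}$ messages suffice, which gives the upper bound.

For the lower bound, monotonicity lets us assume $M\ge4$. Put $r=\lfloor\frac12\log_2M\rfloor$. For $1\le s\le r$, give weight $2^{-s}/r$ to the box source with $X_1$ uniform on $[2^s,2^{s+1}]$. Give the remaining weight to the box source on $[1,2]$. The mixture has $\mathbb EU\le3+\ln2\le H$.

For an $M$-message encoder, $\widehat X_1$ takes at most $M$ values. Some interval $T=[2^s,2^{s+1}]$ with $1\le s\le r$ has at most $M/r$ of them in its interior. These values divide $T$ into at most $2M/r$ pieces, and $\widetilde X_1$ is always an endpoint of a piece. Consequently,

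$$\mathbb E\bigl[\,|\widetilde X_1-X_1|\ \big|\ X_1\in T\bigr]\ge\rho:=\frac{2^sr}{8M}.$$

Here $\rho\le1$, so $\psi(\rho)\ge\rho^2/3$. Lemmas A.1(a) and A.2 give

$$2^sD(Z)\ge\frac12\cdot\frac{2^{-s}}r\cdot\frac{\rho^2}3,\qquad\text{and hence}\qquad D(Z)\ge\frac r{384M^2}.\qquad∎$$

*Part 3.* For $s\ge1$, choose $\ell^{(s)}\ge4^s$ with $\Phi(2\ell^{(s)}+\kappa)\le4^{-s}\ell^{(s)}$. Mix the sources $P_{\ell^{(s)}}$ with weights $\pi_s=c_02^s/\ell^{(s)}$, where $c_0$ normalizes the sum. By (2), $\mathbb E\Phi(U)\le c_0\sum_s2^{-s}<\infty$. By Lemma A.1(c) and (3), for every $s$,

$$\liminf_{M\to\infty}M^{2/m}\mathcal E_M\ge(8e)^{-2}c_02^s.\qquad∎$$

*Part 4.* The bands with $2^s<j\le2^{s+1}$ have total mass at most $H2^{-s\beta}$. Applying Cauchy–Schwarz within these blocks gives

$$\sum_{j=1}^J\sqrt{p_{gj}}\le C_{\beta,H}J^{(1-\beta)/2}.$$

With $J=\lceil\varepsilon^{-1/(1+\beta)}\rceil$, (6) yields $N_g\le C_{\beta,H}\varepsilon^{-1/(1+\beta)}$. This proves the upper bound.

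For the example, take $P=\sum_{s\ge0}(1-2^{-\beta})2^{-s\beta}P_{2^s}$. It has a density on $\mathcal O_k$, and (2) gives $\Pr(U>t)\le Ct^{-\beta}$. Choose $s$ with $2^s\le M^{1/m}<2^{s+1}$. Lemma A.1(c) and (3) give

$$\mathcal E_M(P)\ge c_\beta2^{s(1-\beta)}M^{-2/m}\ge c'_\beta M^{-(1+\beta)/m}.\qquad∎$$

### C.3 Floors on the budgets

*Proof of Proposition 4.5.* By Lemma A.1(b), budgets $\alpha\ge b$ involve only weights with $\lambda^\top b\le1$. For these,

$$f_\lambda(a)=(1+\lambda^\top b)\,f_{\lambda'}(a+b),\qquad\lambda'=\frac{\lambda}{1+\lambda^\top b},$$

and the prefactor is at most $2$. The translate of $\mu$ by $b$ is supported on $\{a\ge b\}$ and has coordinate integrals at most $2$. The upper-bound argument of C.1 applies to this translate.

For the lower bound, mix the box source from the proof of Theorem 4.2 equally with an atom $w^0$ satisfying $q(w^0)=2b$. Then $\Delta(w^0)\ge1-4\sum_gb_g>11/12$. For $t\in T_g$ and $b_g>0$, we have $e^t\le e(m+1)b_g^{-1/2}$, so

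$$e^tq_g(w^0)\le2e(m+1)\sqrt{b_g}\le e/3<11/12.$$

The left side is zero if $b_g=0$. The optimal full-information policy at weights $e^te_g$ therefore selects $S$ at $w^0$, and has $R_g\ge b_g$.

In (1), raise the other budgets to $1$. The resulting budget is admissible, so restricted frontier error at most $\varepsilon$ implies $\delta_Z(e^te_g)\le\varepsilon$. By Lemma A.1(c), these gaps are at most $2\varepsilon$ on the box source. Lemma A.3 gives $M\ge cN_*(\varepsilon,b)$. ∎

### C.4 Gaussian classes

*Proof of Proposition 5.1.* Put $\zeta_i=\ln(W_S/W_i)=\sigma^2/2-\sigma\xi_i$. Given $Y=S$, these are independent $N(\sigma^2/2,\sigma^2)$ variables. With $v=1-\max_ie^{-\zeta_i}$, we have $\Delta=W_Sv$ and, for $v>0$, $a_g=e^{-\zeta_g}/v$.

If $v\in(e^{-h-1},e^{-h}]$ and $a_g\in\Lambda_j$, then $|\zeta_g-j-h|<1$. Weighting by $W_S$ amounts to restricting to $Y=S$. Hence

$$p_{gj}\le\sum_{h\ge0}e^{-h}\gamma_{j+h},\qquad\gamma_n=\Pr(|\zeta_g-n|<1\mid Y=S).$$

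Since $\sigma\ge1$, the normal density gives $\sum_n\sqrt{\gamma_n}\le C\sqrt\sigma$. Thus $\sum_j\sqrt{p_{gj}}\le C\sqrt\sigma$, and Lemma B.5 needs at most $C(\sigma/\varepsilon)^{m/2}$ messages. Theorem 4.2 supplies the other upper bound.

For the lower bound, consider the box source with $t_0=\sigma^2/2$ and all lengths $\sigma$. On its support, $W$ is determined by $X$, and

$$\zeta_i=X_i+\ln(1+e^{-X_1}).$$

This map is injective, with Jacobian determinant $(1+e^{-X_1})^{-1}\ge1/2$. On the box, $|\zeta_i-\sigma^2/2|\le4\sigma$. The Gaussian model therefore gives $X$ a density of at least $c\sigma^{-m}$ there, so its source dominates a constant multiple of the box source. Lemma A.1(c) and (3) complete the proof. ∎
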